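# Adaptive cubic regularisation without a prescribed norm: worst-case evaluation complexity under unknown changes of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\mathcal O(\epsilon^{-3/2})$ evaluation bound for Adaptive Regularisation using Cubics (ARC) refers to a norm that the user must supply. After an unknown linear change of variables with condition number $\kappa$, the bound grows by a factor $\kappa^{3/2}$. We show that this dependence can be made polylogarithmic. For nonconvex objectives on $\mathbb R^n$ that are bounded below and have Lipschitz continuous gradient and Hessian, we give a randomised variant of ARC that adapts the norm itself. It requires only a crude upper bound $\Lambda$ on the Lipschitz constants, on $n$ and on $1/\epsilon$. With high probability, it returns one point that is $\epsilon$-critical in *every* norm for which the Hessian is 1-Lipschitz and whose unit ball has Euclidean radius at most $\Lambda$. It takes $\mathcal O((n\log\Lambda)^{3/4}\Delta\,\epsilon^{-3/2}+n^{10}\log^8\Lambda)$ evaluations, where $\Delta$ is the initial optimality gap. Randomisation is essential: for any $\delta>0$ and small $\epsilon$, every deterministic second-order method needs $\epsilon^{-2+\delta}$ evaluations on some problem with $\kappa\le1/\epsilon$ and $n\le\epsilon^{-\delta}$. These bounds count evaluations only, and the subproblems of the general method may take exponential time. For diagonal changes of variables, a deterministic variant with the usual ARC subproblem suffices.

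## 1 Introduction

Cubic regularisation methods minimize a smooth, possibly nonconvex, function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ and Hessian $H$ by means of the estimate

$$f(x+s)\le f(x)+s^Tg(x)+\tfrac12s^TH(x)s+\tfrac16L\|s\|^3,\tag{1.1}$$

which holds when $H$ is $L$-Lipschitz in the norm $\|\cdot\|$. Nesterov and Polyak [19] proved that $\mathcal O(\sqrt L\,\Delta\,\epsilon^{-3/2})$ steps give a gradient of Euclidean norm at most $\epsilon$, where $\Delta=f(x_0)-\inf f$. Cartis, Gould and Toint [4, 5] obtained the same order for the ARC framework, in which an adaptive weight replaces $L$ and the model may be inexact. No better dimension-independent order is possible [3]. The analysis extends to any norm that is given in advance [13].

The estimate (1.1) contains two unknowns, the constant and the norm, and ARC adapts only the first. Suppose that $f(x)=\varphi(Ax)$, where $\varphi$ is well scaled and $A$ is not known. The number of iterations that these bounds allow for making the gradient of $\varphi$ small is then multiplied by $\operatorname{cond}(A)^{3/2}$. Newton's method, in contrast, is unaffected by $A$. Indeed, as recalled in [5, §1], Griewank [14] and Weiser, Deuflhard and Erdmann [21] turned to cubic models in order to globalize Newton's method without losing its affine invariance. It is thus natural to ask whether the order $\epsilon^{-3/2}$ can be achieved without knowing the norm.

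For convex objectives, affine-invariant guarantees have been derived from self-concordance and related conditions [15, 18], or from the geometry of a known feasible set [9, 10]. Preconditioners for gradient methods can be learned by cutting planes [17] or by online optimization [12], and the guarantees in these two papers also use convexity. We are not aware of an earlier $\epsilon^{-3/2}$ bound for nonconvex problems that depends less than polynomially on the conditioning. One obstacle is that local information does not single out a norm. The third derivative at a point is a cubic form, and the set where a cubic form is small is generally not convex, as $v_1v_2v_3$ shows.

In this paper we answer the question for objectives that are bounded below and have globally Lipschitz continuous gradient and Hessian. The answer is positive for randomised methods and negative for deterministic ones.

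Our method, ARC$_{\rm(N)}$, keeps the weight fixed and changes the *norm* on unsuccessful iterations. It is given a crude bound $\Lambda$ on the problem constants, including $|A|$ and $|A^{-1}|$. With probability at least $1-1/\Lambda$, it reaches $|\nabla\varphi|\le\epsilon$ within

$$\mathcal O\big((n\log\Lambda)^{3/4}\sqrt L\,\Delta\,\epsilon^{-3/2}+n^{10}\log^8\Lambda\big)\tag{1.2}$$

evaluations, where $L$ is the Lipschitz constant of the Hessian of $\varphi$. The same point is approximately critical in all other norms, Euclidean or not, relative to their own Lipschitz constants and within the range set by $\Lambda$ (Theorem 5.1 and Corollary 5.2). Second-order criticality is also covered. The factor $n^{3/4}$ can be removed if an additive term exponential in $n$ is accepted. Thus the bound, though not the sequence of iterates, is affine invariant up to logarithms.

Conversely, no deterministic second-order method, however it updates its metric, has a bound of this kind. It needs $\epsilon^{-2+\delta}$ evaluations on some problem with $\operatorname{cond}(A)\le1/\epsilon$ and $n\le\epsilon^{-\delta}$ (Theorem 6.1). This is essentially the order of steepest descent.

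We stress that (1.2) counts evaluations. ARC$_{\rm(N)}$ globally minimizes a model in a non-Euclidean norm, and we do not claim that this can be done efficiently. When $A$ is diagonal, so that only the units of the variables are unknown, standard subproblems suffice (Corollary 5.3).

The paper is organized as follows. Section 2 states the method and bounds its successful iterations. Section 3 shows that any large variation of the Hessian can be traced to a single direction, which removes the obstacle described above. Section 4 turns such a direction into an update of the norm and bounds the number of updates. The complexity bounds follow in §5, the lower bound is proved in §6, and §7 concludes.

## 2 A cubic regularisation framework with an adaptive norm

### 2.1 Assumptions and notation

We write $|\cdot|$ for the Euclidean norm and for the norms it induces on matrices and tensors, and $E[u,v]=u^TEv$. An *evaluation* returns $f$, $g$ and $H$ at one point. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise. Given tolerances $\epsilon_1>0$ and $\epsilon_2\in(0,\infty]$, we assume the following throughout §§2–5.

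**AS.1** $f\in C^2(\mathbb R^n)$ and $\Delta=f(x_0)-\inf f<\infty$.

**AS.2** $|H(x)|\le\Lambda$ and $|H(x)-H(y)|\le\Lambda|x-y|$ for all $x,y\in\mathbb R^n$.

**AS.3** $\Lambda=2^\ell$ is known, $\ell\ge10$ is an integer, and $\Lambda\ge\max(n+3,\,1/\epsilon_1,\,1/\epsilon_2)$.

A *direction set* is a compact set $V=-V$ that spans $\mathbb R^n$ and lies in $\{v:|v|\le\Lambda\}$. It need not be convex. Let $\|\cdot\|_V$ be the norm whose unit ball is the convex hull of $V$. The dual and matrix norms are

$$\|g\|_V^*=\max_{v\in V}g^Tv,\qquad\|E\|_V=\max_{a,b\in V}E[a,b].$$

Since $|v|\le\Lambda\|v\|_V$, AS.2 gives

$$\|H(x)\|_V\le\Lambda^3,\qquad\|H(x)-H(y)\|_V\le\Lambda^4\|x-y\|_V.\tag{2.1}$$

We measure the smoothness of $f$ along a vector $v$ by

$$L_f(v)=\sup_{x\in\mathbb R^n,\ t\ne0}\frac{|(H(x+tv)-H(x))[v,v]|}{|t|},$$

and we define

$$V_*=\{v:\ L_f(v)\le1,\ |v|\le\Lambda\}.\tag{2.2}$$

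The function $L_f$ involves no norm. It is lower semicontinuous, with $L_f(\tau v)=|\tau|^3L_f(v)$ and $L_f(v)\le\Lambda|v|^3$. Hence $V_*$ is a direction set that contains the Euclidean ball of radius $\Lambda^{-1/3}$. The method maintains an outer estimate of the unknown set $V_*$.

A *witness of level $\mu$ and length $t>0$* for $V$ is a triple $(x,a,t)$ with $a\in V$ and

$$(H(x+ta)-H(x))[a,a]\ge\mu t.\tag{2.3}$$

It proves that $L_f(a)\ge\mu$. By (2.1), no witness has level above $\Lambda^4$.

### 2.2 The algorithmic framework

An integer $p\in\{1,\dots,n\}$ controls the balance between the leading and additive terms of the final bound. We set

$$D=\binom{n+3p-1}{3p},\qquad U=40pD\ell,\qquad K=U^{1/(2p)},\qquad\sigma=1152\,\ell K.\tag{2.4}$$

We abbreviate $\|\cdot\|_{V_k}$, $g(x_k)$ and $H(x_k)$ to $\|\cdot\|_k$, $g_k$ and $H_k$.

> **Algorithm 2.1: ARC$_{\rm(N)}$.**
>
> Given $x_0$ and $V_0=\{v:|v|\le\Lambda\}$, for $k=0,1,\dots$
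>
> 1. Return $x_k$ if
> $$\|g_k\|_k^*\le\epsilon_1\quad\text{and}\quad H_k[v,v]\ge-\epsilon_2\|v\|_k^2\ \text{ for all }v\ne0.\tag{2.5}$$
> 2. Compute a global minimizer $s_k$ of
> $$m_k(s)=f(x_k)+s^Tg_k+\tfrac12H_k[s,s]+\tfrac13\sigma\|s\|_k^3,$$
> and let $d_k=f(x_k)-m_k(s_k)$.
> 3. The iteration is *successful* if
> $$f(x_k)-f(x_k+s_k)\ge\tfrac12d_k\quad\text{and}\quad\|g(x_k+s_k)\|_k^*\le2\sigma\|s_k\|_k^2.\tag{2.6}$$
> In that case set $x_{k+1}=x_k+s_k$ and $V_{k+1}=V_k$.
> 4. Otherwise set $x_{k+1}=x_k$. Find a witness for $V_k$ of level $4K$ and length at least $\Lambda^{-18}$ (§3). Use it to compute a cubic form $C$ by Algorithm 4.1, and set
> $$V_{k+1}=\{v\in V_k:\ |C(v)|\le1\}.$$

Each $V_k$ contains a neighbourhood of the origin and is a direction set.

### 2.3 Some iteration complexity properties

The results of this subsection concern Steps 1–3 only. They hold for any $\sigma\ge24$ and any decreasing sequence of direction sets. The first is the counterpart of [5, Lemma 4.2] for a general norm; see also [13].

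**Lemma 2.1.** *The step satisfies*

$$\|g_k+H_ks_k\|_k^*\le\sigma\|s_k\|_k^2,\qquad d_k=\tfrac12H_k[s_k,s_k]+\tfrac23\sigma\|s_k\|_k^3\ge\tfrac16\sigma\|s_k\|_k^3.\tag{2.7}$$

*If the second condition in (2.5) fails, then $d_k\ge\epsilon_2^3/(6\sigma^2)$.*

**Proof.** For $v\in V_k$ and $\tau\downarrow0$, the triangle inequality gives

$$0\le m_k(s_k-\tau v)-m_k(s_k)\le\tau\big(\sigma\|s_k\|_k^2-v^T(g_k+H_ks_k)\big)+o(\tau),$$

which proves the first inequality. Stationarity of $\tau\mapsto m_k(\tau s_k)$ at $\tau=1$ reads

$$s_k^Tg_k+H_k[s_k,s_k]+\sigma\|s_k\|_k^3=0,$$

and this yields the formula for $d_k$. From $m_k(s_k)\le m_k(-s_k)$ we get $s_k^Tg_k\le0$. Hence $H_k[s_k,s_k]\ge-\sigma\|s_k\|_k^3$, which completes (2.7).

For the last claim, take $v$ with $\|v\|_k=1$, $H_k[v,v]<-\epsilon_2$ and $v^Tg_k\le0$, and evaluate $m_k$ at $(\epsilon_2/\sigma)v$. □

**Theorem 2.2.** *The number of successful iterations is at most*

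$$1+\Delta\big(34\sqrt\sigma\,\epsilon_1^{-3/2}+12\sigma^2\epsilon_2^{-3}\big).\tag{2.8}$$

**Proof.** Let $k$ be a successful iteration other than the first, and let $j$ be the preceding successful one. The test (2.5) failed at iteration $k$.

If its second condition failed, iteration $k$ decreases $f$ by at least $\epsilon_2^3/(12\sigma^2)$. Otherwise, $V_k\subseteq V_j$ and (2.6) give

$$\epsilon_1<\|g_k\|_k^*\le\|g_k\|_j^*\le2\sigma\|s_j\|_j^2.$$

Iteration $j$ then decreases $f$ by at least $\sigma\|s_j\|_j^3/12\ge\epsilon_1^{3/2}/(34\sqrt\sigma)$. Each iteration is charged at most once in each way, and the total decrease is at most $\Delta$. □

Next we show that an unsuccessful iteration reveals a large variation of the Hessian.

**Lemma 2.3.** *If iteration $k$ is unsuccessful, then $\|s_k\|_k\ge\Lambda^{-9}$, and $\mathcal O(\ell)$ evaluations give a point $y\in[x_k,x_k+s_k]$ with*

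$$\|H(y)-H_k\|_k\ge\tfrac14\sigma\|s_k\|_k.\tag{2.9}$$

**Proof.** We drop the index $k$ and use the following fact about bisection. Suppose that $0<\tau\le1$, that $\psi(\tau)-\psi(0)\ge\alpha\ge0$, and that $\psi'$ is $\Lambda^4\beta$-Lipschitz on $[0,\tau]$. Halve the interval $4\ell$ times, always keeping a half with the larger increment. The right endpoint $\tau'$ of the last interval satisfies $\psi'(\tau')\ge\alpha-\beta$.

Suppose that the first test in (2.6) fails. Then

$$e(\tau)=f(x+\tau s)-f(x)-\tau s^Tg-\tfrac12\tau^2H[s,s]$$

satisfies $e(0)=e'(0)=0$ and $e(1)\ge\sigma\|s\|^3/3$. By (2.1), both $e'$ and $e''$ are $\Lambda^4\|s\|^3$-Lipschitz on $[0,1]$. Applying the fact to $e$ and then to $e'$, we find $y=x+\tau s$ with

$$(H(y)-H(x))[s,s]=e''(\tau)\ge(\sigma/3-2)\|s\|^3.$$

Suppose instead that the second test fails. By (2.7), some $v\in V$ satisfies $v^T(g(x+s)-g-Hs)\ge\sigma\|s\|^2$. Applying the fact to $v^T(g(x+\tau s)-g-\tau Hs)$, we find $y$ with

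$$(H(y)-H(x))[s,v]\ge(\sigma-1)\|s\|^2.$$

Since $\sigma\ge24$, both cases give (2.9). The failure of (2.5) implies $s\ne0$, so (2.9) and (2.1) give $\sigma\le4\Lambda^4\le\Lambda^5$.

Now assume that $\|s\|<\Lambda^{-9}$. Then (2.1) and (2.7) yield

$$\|g\|^*\le\Lambda^3\|s\|+\sigma\|s\|^2<\Lambda^{-1}\le\epsilon_1,\qquad d\le\tfrac12\Lambda^{-15}+\Lambda^{-22}<\Lambda^{-15}\le\frac{\epsilon_2^3}{6\sigma^2}.$$

By Lemma 2.1 the method would have terminated in Step 1, a contradiction. □

## 3 Tracing a variation of the Hessian to a single direction

Inequality (2.9) concerns convex combinations of vectors of $V_k$. It does not identify a vector of $V_k$ that lies outside $V_*$. The next lemma finds one by searching over many length scales. Its comparison of differences at successive scales follows the classical Marchaud-type arguments that bound mixed differences by pure ones [20]. We need a version that is constructive and loses no power of $n$.

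**Lemma 3.1.** *Let $V$ be a direction set, $j\ge0$ an integer, $\mu\ge1$ and $M\ge4(j+9)\ell$. Suppose that $x$, $y$ and $r\ge\Lambda^{-j}$ are given with*

$$\|y-x\|_V\le r\quad\text{and}\quad\|H(y)-H(x)\|_V\ge M\mu r.\tag{3.1}$$

*Then $\mathcal O((j+1)\ell)$ evaluations give a witness for $V$ of level $\mu$ and length at least $\Lambda^{-9}r$.*

**Proof.** Define the commuting difference operators

$$\delta_v^hf(z)=\frac{f(z+hv)-f(z-hv)}{2h},\qquad q_v^hf(z)=\frac{f(z+hv)-2f(z)+f(z-hv)}{h^2}.$$

Direct expansion shows that

$$\delta_v^{2h}-\delta_v^h=\tfrac12h^2\,\delta_v^hq_v^h,\tag{3.2}$$

$$q_v^{2h}f(z)=\tfrac14q_v^hf(z-hv)+\tfrac12q_v^hf(z)+\tfrac14q_v^hf(z+hv).\tag{3.3}$$

*(i) A large mixed difference.* Choose $a,b\in V$ with $(H(y)-H(x))[a,b]\ge M\mu r$. Let $h_0=r/(2\Lambda^5)$ and $\Psi=\delta_a^{h_0}\delta_b^{h_0}f$. The value $\Psi(z)$ is an average of $H[a,b]$ over points within $\|\cdot\|_V$-distance $2h_0$ of $z$. Hence

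$$|\Psi(z)-H(z)[a,b]|\le2\Lambda^4h_0.$$

By Carathéodory's theorem, $y-x=\sum_{i=1}^{n+1}t_ic_i$ with $c_i\in V$, $t_i\ge0$ and $\sum_it_i=r$. Round each $t_i$ down to a multiple of $2h_0$. This gives a path $x=z_0,\dots,z_P$ whose steps have the form $2h_0c_i$, with $P\le r/(2h_0)=\Lambda^5$ and $\|z_P-y\|_V\le2(n+1)h_0$. Therefore

$$\Psi(z_P)-\Psi(z_0)\ge M\mu r-(2n+6)\Lambda^4h_0\ge(M-1)\mu r.$$

Bisect the index range repeatedly, keeping a part with the larger average increment. After $\mathcal O(\ell)$ evaluations, we have a single step on which $\Psi$ increases by at least $2h_0(M-1)\mu$. Let $z$ be its midpoint and $c\in V$ its direction, and put $\Gamma(h)=\delta_a^h\delta_b^h\delta_c^hf(z)$. Then $\Gamma(h_0)\ge(M-1)\mu$.

*(ii) A large pure difference.* The first bound in (2.1) gives $|\Gamma(h)|\le\Lambda^3/h$. With $J=(j+9)\ell$ we have $2^Jh_0\ge\Lambda^3$, and so

$$\Gamma(h_0)-\Gamma(2^Jh_0)\ge(M-2)\mu\ge3J\mu.$$

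Hence $|\Gamma(2h)-\Gamma(h)|\ge3\mu$ for some $h=2^ih_0$ with $0\le i<J$. Now

$$\Gamma(2h)-\Gamma(h)=\big[(\delta_a^{2h}-\delta_a^h)\delta_b^{2h}\delta_c^{2h}+\delta_a^h(\delta_b^{2h}-\delta_b^h)\delta_c^{2h}+\delta_a^h\delta_b^h(\delta_c^{2h}-\delta_c^h)\big]f(z).$$

By (3.2), this is a linear combination of twelve numbers $\delta_v^hq_v^hf(z')$ with $v\in\{a,b,c\}$. The absolute values of the coefficients sum to $\frac18+\frac14+\frac12<1$. Thus $\mathcal O(J)$ evaluations give $h\ge h_0$, $z'$ and $v\in V$ with

$$|q_v^hf(z'+hv)-q_v^hf(z'-hv)|\ge6\mu h.$$

*(iii) A witness.* Start from the larger of these two second differences and apply (3.3) $4\ell$ times. Each time, halve the scale and move to the largest of the three finer differences. Do the same from the smaller one, moving to the smallest. Each centre moves by less than $h$ times $v$.

The final scale is $h\Lambda^{-4}$. By (2.1), each final difference is within $h$ of the value of $H[v,v]$ at its centre. We therefore have two points that differ by $tv$, with $0<t\le4h$, at which $H[v,v]$ differs by at least $6\mu h-2h\ge4\mu h$. Since $V=-V$, they can be ordered so as to form a witness of level $\mu$. Finally, (2.1) gives $\Lambda^4t\ge4h_0$, so that $t\ge\Lambda^{-9}r$. □

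On an unsuccessful iteration, Lemma 2.3 provides (3.1) with $r=\|s_k\|_k$, $j=9$, $M=72\ell$ and $\mu=4K$. Thus the witness required in Step 4 costs $\mathcal O(\ell)$ evaluations.

The lemma also explains why one point can serve all norms at once. Up to a logarithm, the convex hull of $V_*$ is itself a suitable unit ball.

**Corollary 3.2.** *If $j\ge0$ is an integer and $\|x-y\|_{V_*}\ge\Lambda^{-j}$, then*

$$\|H(x)-H(y)\|_{V_*}\le4(j+9)\ell\,\|x-y\|_{V_*}.$$

**Proof.** Otherwise Lemma 3.1 gives a witness for $V_*$ of level greater than one, contradicting (2.2). □

## 4 Updating the norm

A witness excludes one direction. To make progress, we need a constraint that is valid on all of $V_*$ and comes from a space of small dimension. We call a cubic form $C$ a *cut* for $V$ if

$$|C(v)|\le1\ \text{ for all }v\in V_*,\qquad C(a)\ge K\ \text{ for some }a\in V,\tag{4.1}$$

and the form $u\mapsto C(\Lambda u)$ is represented by a tensor of Frobenius norm at most $\Lambda^{15}$.

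### 4.1 Computing a cut

Any average of third derivatives of $f$ satisfies the first condition in (4.1). We estimate such an average by the spherical sampling formula used in [11]. A direct estimate could need a number of samples that is polynomial in $\Lambda$. However, an unusually large sample leads, through Lemma 3.1, to a witness of twice the level, and this can happen only $\mathcal O(\ell)$ times. Let

$$M=200\ell^2,\qquad W=64M^2n^{3/2},\qquad N=\lceil2^{14}n\ell K^2W^2\rceil.$$

By John's theorem [1], each direction set $V$ admits an inner product $\langle\cdot,\cdot\rangle$ whose norm $|\cdot|_e$ satisfies $|v|_e\le\|v\|_V\le\sqrt n\,|v|_e$.

> **Algorithm 4.1: computing a cut.**
>
> Given $V$ and a witness $(x,a,t)$ of level $\mu=4K$,
>
> 1. Set $r=t/(16M)$ and $\varrho=r/\sqrt n$. For $i=1,\dots,N$, draw $\tau_i$, $z_i$ and $w_i$ independently and uniformly from $[0,1]$, the unit sphere of $|\cdot|_e$ and its unit ball, respectively. Let $y_i=x+\tau_ita+\varrho z_i$.
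> 2. For all $i$ and both $x'\in\{x,x+ta\}$, test whether
> $$\|H(y_i)-H(x)\|_V<4M\mu t,\qquad\|H(x'+\varrho w_i)-H(x')\|_V<2M\mu r.\tag{4.2}$$
> 3. If a test fails, apply Lemma 3.1 to the offending pair, with radius $2t$ or $r$ respectively. Replace $(x,a,t)$ by the resulting witness of level $2\mu$, double $\mu$, and go to Step 1.
> 4. Return $C=2KT/\mu$, where
> $$T(v)=\frac n{N\varrho}\sum_{i=1}^N(H(y_i)-H(x))[v,v]\,\langle z_i,v\rangle.$$

**Lemma 4.1.** *Suppose that the initial witness has length at least $\Lambda^{-18}$. Then Algorithm 4.1 is well defined and takes $\mathcal O(\ell N)$ evaluations. If $V_*\subseteq V$, it returns a cut for $V$ with probability at least $1-\Lambda^{-20n}$.*

**Proof.** As $\ell\ge10$, we have $16M\le\Lambda^2$. The existence of the witness gives $4K\le\Lambda^4$. Hence

$$KW\le\Lambda^{19/2}/16.\tag{4.3}$$

The pairs in (4.2) are at $\|\cdot\|_V$-distance at most $t+r\le2t$ and $r$, respectively. Each restart doubles the level and, by Lemma 3.1, divides the length by at most $\Lambda^{11}$. Levels lie in $[4,\Lambda^4]$, so at most $4\ell-2$ restarts precede any round. By induction, all radii are at least $\Lambda^{-44\ell}$. Since $M\ge4(44\ell+9)\ell$, Lemma 3.1 applies with $j=44\ell$ whenever it is invoked. Each round costs $\mathcal O(N+\ell^2)$ evaluations, which proves the first claim.

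Now fix a round and condition on the past. For $v\in V$, let $\phi_v(y)$ be $(H(y)-H(x))[v,v]$ truncated to the interval $[-4M\mu t,4M\mu t]$. Define

$$X_i(v)=\frac n\varrho\,\phi_v(y_i)\langle z_i,v\rangle,\qquad Y_i=\frac{\phi_a(x+ta+\varrho w_i)-\phi_a(x+\varrho w_i)}t.$$

Both are at most $W\mu$ in absolute value. Let $\bar\phi_v(y)=\mathbb E\,\phi_v(y+\varrho w_1)$. The divergence theorem gives

$$\mathbb E\,X_i(v)=\int_0^1v^T\nabla\bar\phi_v(x+\tau ta)\,d\tau.$$

For $v\in V_*$ and any $y$, the map $\tau\mapsto\phi_v(y+\tau v)$ is 1-Lipschitz. For $v=a$, the integral can be evaluated exactly. Thus

$$|\mathbb E\,X_i(v)|\le1\ \text{ for }v\in V_*,\qquad\mathbb E\,X_i(a)=\mathbb E\,Y_i.\tag{4.4}$$

Let $\mathcal N\subseteq V_*$ be a net of $V_*$ of radius $1/(48KW)$ in $\|\cdot\|_V$. By the usual volume bound and (4.3), we may take $|\mathcal N|\le(144KW)^n\le\Lambda^{10n}$. Consider the sample means of $Y_i$, of $X_i(a)$, and of $X_i(v)$ for $v\in\mathcal N$. By Hoeffding's inequality, all are within $\mu/(16K)$ of their expectations, except with probability

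$$2(\Lambda^{10n}+2)\exp\big(-N/(512K^2W^2)\big)\le\Lambda^{-21n}.$$

There are fewer than $\Lambda$ rounds. So, with probability at least $1-\Lambda^{-20n}$, these estimates hold in every round, and in particular in the last.

In the last round, all the tests (4.2) are passed. The truncation is then inactive at each $y_i$, so $T(v)$ is the sample mean of $X_i(v)$ for every $v\in V$. Also, $T$ is the diagonal of a trilinear form of norm at most $W\mu$ with respect to $\|\cdot\|_V$. Hence $T$ is $3W\mu$-Lipschitz on the unit ball. Using (4.4) and $\mu\ge4K$, we obtain

$$|T(v)|\le1+\frac\mu{16K}+\frac\mu{16K}\le\frac\mu{2K}\quad\text{for all }v\in V_*.$$

Since $2M\mu r=\mu t/8$, (2.3) and (4.2) give $Y_i\ge3\mu/4$ for all $i$. By (4.4),

$$T(a)\ge\frac{3\mu}4-\frac\mu{8K}\ge\frac\mu2.$$

This proves (4.1). Finally, $V\supseteq V_*$ implies $\|\Lambda e_i\|_V\le\Lambda^{4/3}$ for each coordinate vector $e_i$. So $C(\Lambda u)$ is represented by a tensor with entries at most $2KW\Lambda^4$ in absolute value. By (4.3), its Frobenius norm is at most $\Lambda^{15}$. □

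### 4.2 A bound on the number of cuts

Cuts are nonconvex constraints on $v$, but they are linear in tensor powers of $v$. We can therefore use a determinant argument familiar from linear bandits [7]. The use of higher powers to reduce the loss is an idea of Barvinok [2].

**Lemma 4.2.** *ARC$_{\rm(N)}$ cannot generate cuts on each of its first $U$ unsuccessful iterations.*

**Proof.** Suppose that it generates cuts $C_1,\dots,C_U$, with corresponding vectors $a_1,\dots,a_U$ in (4.1). Then $C_j(a_j)\ge K$, while $|C_i(a_j)|\le1$ for $i<j$. As a witness of level $4K$ exists, $U=K^{2p}\le\Lambda^{8p}$.

Identify the symmetric tensors of order $3p$, with the Frobenius inner product, with $\mathbb R^D$. Let $c_i\in\mathbb R^D$ represent the form $C_i(\Lambda u)^p$, and let $b_j=(a_j/\Lambda)^{\otimes3p}$. Then

$$|c_i|\le\Lambda^{15p},\qquad|b_j|\le1,\qquad c_i^Tb_j=C_i(a_j)^p.$$

Put $B_j=I+\sum_{i<j}c_ic_i^T$. We have $b_j^TB_jb_j\le j\le U$, and the Cauchy–Schwarz inequality gives

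$$U=K^{2p}\le(c_j^Tb_j)^2\le U\,c_j^TB_j^{-1}c_j.$$

Hence $\det B_{j+1}=(1+c_j^TB_j^{-1}c_j)\det B_j\ge2\det B_j$. It follows that

$$2^U\le\det B_{U+1}\le(1+U\Lambda^{30p})^D<\Lambda^{40pD}=2^U,$$

a contradiction. □

## 5 Evaluation complexity bounds for the ARC$_{\rm(N)}$ algorithm

### 5.1 A worst-case bound for criticality in all norms

**Theorem 5.1.** *Let AS.1–AS.3 hold and $1\le p\le n$. With probability at least $1-1/\Lambda$, ARC$_{\rm(N)}$ returns a point $x$ satisfying*

$$|v^Tg(x)|\le\epsilon_1\quad\text{and}\quad H(x)[v,v]\ge-\epsilon_2\qquad\text{for all }v\in V_*,\tag{5.1}$$

*and the number of evaluations is*

$$\mathcal O\left(\Big(\frac{n\ell}p\Big)^{3/4}\Delta\,\epsilon_1^{-3/2}+\Big(\frac{n\ell}p\Big)^3\Delta\,\epsilon_2^{-3}+\frac{Dn^7\ell^8}{p^2}\right).\tag{5.2}$$

*The last term is $\mathcal O(n^{10}\ell^8)$ for $p=1$, and $\mathcal O(10^n\ell^8)$ for $p=n$.*

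**Proof.** We have $V_*\subseteq V_0$, and cuts preserve this inclusion. An unsuccessful iteration can occur only if $4K\le\Lambda^4$, in which case $U\le\Lambda^{8n}$. By Lemma 4.1, the probability that one of the first $U$ calls of Algorithm 4.1 fails to return a cut is at most $\Lambda^{8n-20n}\le1/\Lambda$.

Outside this event, Lemma 4.2 shows that there are fewer than $U$ unsuccessful iterations, and $V_*\subseteq V_k$ for all $k$. By Theorem 2.2 the method terminates, and (2.5) implies (5.1).

From $D\le(4en/(3p))^{3p}$ we get $K^2=\mathcal O((n/p)^3\ell)$ and $\sigma=\mathcal O((n\ell/p)^{3/2})$. Each successful iteration costs one evaluation, so (2.8) gives the first two terms of (5.2). The unsuccessful iterations cost

$$\mathcal O(U\ell N)=\mathcal O(pDn^4\ell^7K^2)$$

evaluations, which gives the third. Finally, $D\le n^3$ for $p=1$, and $D\le(256/27)^n$ for $p=n$. □

**Corollary 5.2.** *Let $x$ satisfy (5.1). Let $\|\cdot\|$ be any norm and $L>0$ any constant such that $|v|\le\Lambda L^{1/3}\|v\|$ and*

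$$|(H(y)-H(z))[v,v]|\le L\|y-z\|\,\|v\|^2\quad\text{for all }y,z,v.$$

*Then*

$$\|g(x)\|^*\le L^{1/3}\epsilon_1\quad\text{and}\quad H(x)[v,v]\ge-L^{2/3}\epsilon_2\|v\|^2\ \text{ for all }v\ne0.\tag{5.3}$$

**Proof.** Since $L_f(v)\le L\|v\|^3$, the ball $\{v:\|v\|\le L^{-1/3}\}$ lies in $V_*$. □

To obtain (1.2), let $f(x)=\varphi(Ax)$, where the gradient and Hessian of $\varphi$ have Lipschitz constants $L_1$ and $L$. Take $\|v\|=|Av|$, $p=1$, $\epsilon_1=\epsilon L^{-1/3}$ and $\epsilon_2=\infty$. Then (5.3) gives $|\nabla\varphi(Ax)|\le\epsilon$. For $\Lambda$ we may use any power of two that exceeds

$$\max\big(2^{10},\ n+3,\ L_1|A|^2,\ L|A|^3,\ L^{-1/3}|A^{-1}|,\ L^{1/3}/\epsilon\big).$$

**Smoother objectives.** If $f$ also has a $\Lambda$-Lipschitz third derivative, cuts can be computed deterministically. A witness of level $4K$ has length at most $\Lambda^3$ by (2.1). So $8\ell$ bisections give a point $z$ with $\nabla^3f(z)[a,a,a]\ge4K-1$. With $h=\Lambda^{-5}$, the form

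$$T(v)=h^{-1}\sum_iv_i\,(H(z+he_i)-H(z))[v,v]$$

is within 1 of $\nabla^3f(z)[v,v,v]$ for $|v|\le\Lambda$. Hence $T/2$ is a cut. For $p=1$, the last term of (5.2) then becomes $\mathcal O(n^3\ell(n+\ell))$.

### 5.2 A deterministic method for unknown diagonal scalings

Consider Steps 1–3 of ARC$_{\rm(N)}$ with $\sigma=2304\,\ell n^{3/2}$ and

$$V_k=\Big\{v:\ \sum_i(v_i/\lambda_i)^2\le1\Big\},$$

where initially $\lambda_i=\Lambda$ for all $i$. On an unsuccessful iteration, find a witness of level 8 for $V'=\{\pm\lambda_ie_i:1\le i\le n\}$, and halve the corresponding $\lambda_i$. In the variables $v_i/\lambda_i$, Step 1 is an eigenvalue test and Step 2 is the usual Euclidean cubic subproblem [4, §6]. The choices in Lemma 3.1 only require reading matrix entries and coordinates.

**Corollary 5.3.** *Under AS.1–AS.3, this deterministic method terminates after*

$$\mathcal O\big(n^{3/4}\ell^{1/2}\Delta\,\epsilon_1^{-3/2}+n^3\ell^2\Delta\,\epsilon_2^{-3}+n\ell^2\big)$$

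*evaluations. Its output satisfies (5.3) for every norm in Corollary 5.2 of the form $\|v\|=|Av|$ with $A$ diagonal.*

**Proof.** We have $\|v\|_{V'}\le\sqrt n\,\|v\|_k$ and $\|E\|_k\le n\|E\|_{V'}$. Thus Lemma 2.3 gives (3.1) for $V'$ with $r=\sqrt n\,\|s_k\|_k$, $j=9$, $M=72\ell$ and $\mu=8$. The witness therefore costs $\mathcal O(\ell)$ evaluations.

The witness shows that $L_f(\lambda_ie_i/2)\ge1$. So, at all times,

$$\lambda_i\ge\min\big(\Lambda,L_f(e_i)^{-1/3}\big)\ge\Lambda^{-1/3}.$$

Hence there are at most $4n\ell/3$ unsuccessful iterations, and Theorem 2.2 completes the count. For a norm as stated, $L_f(e_i)\le L|A_{ii}|^3$ and $\lambda_i\ge1/(L^{1/3}|A_{ii}|)$. Thus $V_k$ contains $\{v:|Av|\le L^{-1/3}\}$, and (2.5) implies (5.3). □

## 6 A lower bound for deterministic methods

A *deterministic second-order method* chooses each evaluation point as an arbitrary function of the preceding evaluations. Its output counts as an evaluation point.

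**Theorem 6.1.** *For every $\delta\in(0,1)$ and all sufficiently small $\epsilon>0$, there is a dimension $n\le\epsilon^{-\delta}$ with the following property. For every deterministic second-order method on $\mathbb R^n$, there exist a symmetric matrix $A$ with $I\preceq A\preceq\epsilon^{-1}I$ and a function $\varphi\in C^3(\mathbb R^n)$ with*

$$\varphi(0)-\inf\varphi\le1,\qquad|\nabla^2\varphi|\le1,\qquad|\nabla^3\varphi|\le1,$$

*such that, when the method is applied to $f(x)=\varphi(Ax)$, each of its first $\lfloor\epsilon^{-2+\delta}\rfloor$ evaluation points satisfies $|\nabla\varphi(Ax)|>\epsilon$.*

For $\delta\le1/10$, the bound (1.2) on the same problems is $\mathcal O(\epsilon^{-3/2-\delta})$, with a constant depending on $\delta$.

We first build a function of modest dimension that is as hard as the bound on its Hessian allows. We then choose $A$ so that the observed data come from a function with a well-behaved third derivative. The first step arranges a chain of the type introduced in [3] on a tree, so that coordinates are reused. Low-dimensional hard instances for a known norm are also constructed in [22, 23]. Fitting the objective to the queries afterwards is a standard device against deterministic methods; see [16].

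### 6.1 A hard function in low dimension

Fix an even integer $J\ge2$. In this section, $b$ is an integer that is sufficiently large in terms of $J$, and $C_J$ denotes constants depending only on $J$.

Consider the ordered tree in which the root has depth 0, and a node has $b$ children unless it has depth $J$ or is a last child. In those two cases it is a leaf. Number the nodes $0,1,\dots,Q$ in depth-first preorder, so that $(b-1)^J\le Q\le2b^J$. Let $d(j)$ be the depth of node $j$ and $\hat\jmath$ its parent. Each node $j\ge1$ is one of the following:

- the first child of $j-1$;
- the next sibling of $j-1$;
- the next sibling of the parent of $j-1$, in which case $j-1$ is a last child.

In particular, $|d(j)-d(j-1)|\le1$, and $\hat\jmath$ is $j-1$ or an ancestor of $j-1$.

Let $n=Jb^{11}$ and write $x=(x_1,\dots,x_J)$ in blocks of length $b^{11}$. Put $r_d=(600b)^{(J-d)/2}$. Let $\Theta$ be a smooth radial cut-off of the identity on a block, such that $\Theta(y)=y$ for $|y|\le2b^5$, $|\Theta|\le3b^5$, and the first three derivatives of $\Theta$ are bounded by absolute constants. To each node $j\ge1$ attach a unit vector $v_j\in\mathbb R^{b^{11}}$, with siblings receiving orthogonal vectors. Set

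$$u_j(x)=v_j^T\Theta(x_{d(j)}/r_{d(j)}).$$

Fix three smooth nondecreasing functions on $\mathbb R$ whose derivatives have compact support:

- $\alpha$ equals 0 on $(-\infty,2]$ and 1 on $[3,\infty)$, and $\alpha'\le2$;
- $\Psi$ equals 0 on $(-\infty,1]$, $\Psi\le3$, and $\Psi'\ge1$ on $[2,3]$;
- $0\le\Phi\le12$, and $\Phi'\ge3$ on $[-1,2]$.

Define

$$\gamma_j=\alpha(u_j)\prod_{i\text{ a later sibling of }j}(1-\alpha(u_i)),\qquad\pi_0=1,\qquad\pi_j=\pi_{\hat\jmath}\,\gamma_j,$$

$$G=-\sum_{j=1}^Qr_{d(j)}^2\big[80\,\pi_{\hat\jmath}\,\Psi(u_j)+\pi_{j-1}\Phi(u_j)\big],\qquad F(x)=\tfrac12|x|^2+G(x).\tag{6.1}$$

Whatever values in $[0,1]$ the quantities $\alpha(u_i)$ take, the $\gamma_j$ sum to at most one over siblings. Hence the $\pi_j$ sum to at most one over each depth.

**Lemma 6.2.** *For any such vectors $v_j$,*

$$|G|\le b^{J+1},\qquad|\nabla G|\le b^{J/2+5},\qquad|\nabla^2G|\le b^9,\qquad|\nabla^3G|\le b^9.\tag{6.2}$$

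*Moreover, $|\nabla F(x)|\ge1$ whenever $u_Q(x)<2$.*

**Proof.** First differentiate with respect to the scaled blocks $x_d/r_d$. For $1\le k\le3$, the norms of the $k$th derivatives of the $\gamma_j$ sum to $\mathcal O(b^{k+1})$ over siblings. Apply Leibniz's rule to $\pi_j$ and sum from the deepest level upwards. This shows that, for $0\le k\le3$, the norms of the $k$th derivatives of the $\pi_j$ sum to at most $C_Jb^{2k}$ over each depth.

Let $G_d$ collect the terms of (6.1) with $d(j)=d$. Its $k$th scaled derivative is at most $C_Jr_d^2b^{2k+1}$, and it involves only blocks of index at most $d+1$. We return to the variables $x$, using $r_d^2=600b\,r_{d+1}^2$ and $r_d\ge1$. This gives

$$|G|\le C_Jb^J,\qquad|\nabla_{x_d}G|\le C_Jb^4r_d,\qquad|\nabla^2G|\le C_Jb^6,\qquad|\nabla^3G|\le C_Jb^8,$$

and (6.2) follows. If $|x_d|>b^5r_d$ for some $d$, these bounds also give $|\nabla_{x_d}F(x)|\ge1$. So assume that $|x_d|\le b^5r_d$ for all $d$. Every $u_j$ is then linear near $x$.

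Descend from the root by the following rule. At a node $w$, stop in *Case A* if some child $j$ has $u_j(x)\in[2,3]$. Otherwise move to the last child with $u_j(x)>3$, and stop in *Case B* if there is none. Near $x$, each visited node has $\pi\equiv1$, and all other nodes of the same depth have $\pi\equiv0$.

Let $j$ be a child of a visited node, let $d=d(j)$, and let $\partial_j$ denote differentiation along $r_dv_j$ in block $d$. Then $\partial_ju_j=1$, $\partial_j(\frac12|x|^2)=r_d^2u_j$, and $\partial_ju_i=0$ for the siblings $i$ of $j$. Any term of (6.1) that involves another $u_i$ of depth $d$ has the factor $\pi_{\hat\imath}$, and so vanishes near $x$. It suffices to find such a $j$ with $\partial_jF\le-r_d^2$.

In Case B, we have $w\ne Q$ because $u_Q(x)<2$. Let $j=w+1$. This node is either a child of $w$ or a later sibling of a visited node. Hence its parent was visited, and $u_j(x)<2$. All the $\pi_i$ are constant near $x$, and $\pi_{j-1}=1$. Therefore

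$$\partial_jF\le r_d^2\,(u_j-\Phi'(u_j))\le-r_d^2.$$

In Case A, let $j$ be a child of $w$ with $u_j(x)\in[2,3]$. The quadratic contributes at most $3r_d^2$ to $\partial_jF$. The factors $\Psi(u_j)$ and $\Phi(u_j)$ contribute at most $-80r_d^2$. It remains to account for the dependence through $\alpha(u_j)$.

A term of depth less than $d$ depends on $\alpha(u_j)$ only if $j$ is a last child. That term is $-r_{d-1}^2\alpha(u_j)\Phi(u_{j+1})$, and its contribution is nonpositive. The $\Psi$-terms of depth $d$ do not involve $\alpha(u_j)$. The sum of the $\Phi$-terms of depth $d$ and all deeper terms is affine in $\alpha(u_j)$. For $\alpha(u_j)\in[0,1]$, it is nonpositive and its absolute value is at most

$$36r_d^2+(240b+36)\sum_{e>d}r_e^2\le37r_d^2.$$

Since $\alpha'\le2$, it contributes at most $74r_d^2$. Altogether, $\partial_jF\le(3-80+74)r_d^2\le-r_d^2$. □

**Lemma 6.3.** *For every deterministic second-order method, the vectors $v_j$ can be chosen so that $|\nabla F|\ge1$ at its first $Q$ evaluation points on $F$.*

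**Proof.** Let $F^{(j)}$ be obtained from $F$ by deleting the terms of (6.1) with index above $j$ and replacing $\alpha(u_i)$ by 0 for $i>j$. It depends only on $v_1,\dots,v_j$. If $u_i(x)<1$ for all $i\ge j$, then $F=F^{(j)}$ near $x$, because $\Psi(u_i)$ and $\pi_{i-1}$ vanish there for $i>j$.

When the method produces its $j$th point $x^j$, choose $v_j$ orthogonal to the vectors of its earlier siblings and such that $u_j(x^i)<1$ for all $i\le j$. Then answer according to $F^{(j)}$.

Such a choice exists. By the spherical cap bound [1, Lemma 2.2], a random unit vector in the permitted subspace violates one of these conditions with probability at most

$$Q\exp\big(-(b^{11}-b)/(18b^{10})\big)<1.$$

All the answers agree with the final function $F$, and $u_Q(x^j)<1$ for all $j\le Q$. Lemma 6.2 now applies. □

### 6.2 Choosing the change of variables

We use the following case of Chang's high-dimensional version of Whitney's extension theorem.

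**Theorem 6.4.** [6] *There is an absolute constant $c_0$ with the following property. Let $n\ge2$, let $Y\subset\mathbb R^n$ be finite, and let $P_y$, $y\in Y$, be polynomials of degree at most two such that*

$$|\nabla^kP_y(y)|\le\omega,\qquad|\nabla^k(P_y-P_z)(y)|\le\omega|y-z|^{3-k}$$

*for $k=0,1,2$ and $y,z\in Y$. Then some $\psi\in C^3(\mathbb R^n)$ has second-order Taylor polynomial $P_y$ at each $y\in Y$ and satisfies $|\nabla^k\psi|\le n^{c_0}\omega$ for $0\le k\le3$.*

**Proof of Theorem 6.1.** Let $c=11c_0+10$ and $\beta=b^{-J/2}$, and define

$$\tilde G(x)=b^{-c}\beta^2G(x/\beta),\qquad\tilde F(x)=b^{-c}\beta^2F(x/\beta)=\tfrac12b^{-c}|x|^2+\tilde G(x).$$

By (6.2), each of $|\tilde G|$, $|\nabla\tilde G|$, $|\nabla^2\tilde G|$ and $\beta|\nabla^3\tilde G|$ is at most $b^{9-c}$. Apply Lemma 6.3 to the correspondingly rescaled method. We obtain vectors $v_j$ for which the first $Q$ evaluation points $x^i$ on $\tilde F$ satisfy $|\nabla\tilde F(x^i)|\ge b^{-c}\beta$.

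Let $\Pi$ be the orthogonal projector onto a uniformly random subspace of dimension $n/2$. For a fixed $z$, each of the events $|\Pi z|<|z|/2$ and $|(I-\Pi)z|<|z|/2$ has probability at most $e^{-n/25}$ [8, Lemma 2.2]. Since $2Q^2e^{-n/25}<1$, we can fix $\Pi$ so that, for all $i,j\le Q$,

$$|\Pi\nabla\tilde F(x^i)|\ge\tfrac12b^{-c}\beta,\qquad|(I-\Pi)(x^i-x^j)|\ge\tfrac12|x^i-x^j|.\tag{6.3}$$

Let $A=\Pi+\beta^{-1}(I-\Pi)$ and $y^i=Ax^i$. Then $|A^{-1}|\le1$ and $|x^i-x^j|\le2\beta|y^i-y^j|$. Let $P_i$ be the second-order Taylor polynomial of $\tilde G(A^{-1}y)$ at $y^i$. For $k\le2$ we have $|\nabla^kP_i(y^i)|\le b^{9-c}$. Taylor's theorem in the variables $x$ gives

$$|\nabla^k(P_i-P_j)(y^i)|\le b^{9-c}\beta^{-1}|x^i-x^j|^{3-k}\le8b^{9-c}|y^i-y^j|^{3-k}.$$

Theorem 6.4 provides a function $\psi$ with these Taylor polynomials and with

$$|\nabla^k\psi|\le8n^{c_0}b^{9-c}=8J^{c_0}/b\le\tfrac12\quad\text{for }0\le k\le3.$$

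Set $\varphi(y)=\frac12b^{-c}|A^{-1}y|^2+\psi(y)$. This function satisfies the three bounds in the theorem. Moreover, $f(x)=\varphi(Ax)$ agrees with $\tilde F$ to second order at each $x^i$. The method therefore generates the same $Q$ points on $f$. By (6.3),

$$|\nabla\varphi(Ax^i)|=|A^{-1}\nabla\tilde F(x^i)|\ge\tfrac12b^{-\nu},\qquad\text{where }\nu=c+J/2.$$

It remains to choose the parameters. Take $J$ so large that $\max(2c,11)/\nu<\delta$, and let $b$ be the largest integer with $2b^\nu<1/\epsilon$. Then $\frac12b^{-\nu}>\epsilon$ and $\beta^{-1}\le1/\epsilon$. Since $J/\nu=2-2c/\nu$, we have

$$Q\ge(b-1)^J\ge\epsilon^{-2+\delta}\quad\text{and}\quad n=Jb^{11}\le\epsilon^{-\delta}$$

for all sufficiently small $\epsilon$. □

## 7 Conclusions

For objectives that are bounded below and have Lipschitz continuous gradient and Hessian, the norm in cubic regularisation can be learned at a cost in evaluations that is polynomial in the dimension and polylogarithmic in the conditioning. The orders $\epsilon^{-3/2}$ and $\epsilon^{-3}$ of [5, 19] then hold simultaneously in all norms within the range set by $\Lambda$. Under the same assumptions, a deterministic method with such a dependence on dimension and conditioning cannot improve on the exponent 2. Randomisation can be avoided when the unknown scaling is diagonal, or when a crude Lipschitz bound on the third derivative is available.

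Two questions remain open. We do not know whether the factor $n^{3/4}$ can be removed while keeping the additive term polynomial in $n$; we have not tried to optimize that term. Nor do we know whether a bound like (1.2) can be attained for general changes of variables with polynomial work per evaluation.
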